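# Convergence of AdaGrad-Norm under Affine Noise Variance: A Short Proof by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Ma and Chen (2023) analyzed AdaGrad-Norm with an arbitrary learning rate on smooth non-convex objectives with affine noise variance. They bounded the smallest squared gradient norm by $\mathcal O(\log T/\sqrt T)$ in general, and by $\mathcal O(1/T)$ under strong growth. We give a shorter proof of their theorem, with the same assumptions and the same explicit constants. We complete the first-order term of the descent lemma to a nonnegative quantity, after which monotonicity alone lets us replace the current step size by the previous one. The random variable that completes the square also bounds the accumulator in one line, with no case distinction.

## 1 Introduction

Adaptive optimizers choose their step sizes from the gradients they observe. A basic example is AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010), whose scalar version is shown below.

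> **Algorithm 1: AdaGrad-Norm**
>
> **Input:** $w_1\in\mathbb R^d$, $\eta>0$, $\nu_0>0$.
>
> **For** $t=1,2,\dots$, draw a stochastic gradient $g_t$ at $w_t$ and set
> $$\nu_t=\nu_{t-1}+\|g_t\|^2,\qquad \eta_t=\eta/\sqrt{\nu_t},\qquad w_{t+1}=w_t-\eta_tg_t .$$

Ward et al. (2019) established its convergence on non-convex objectives with bounded gradients. Faw et al. (2022) weakened the hypotheses to smoothness and affine noise variance. Wang et al. (2023) then found a much shorter argument and a sharper rate. Theirs is the simplest earlier proof we know of under these hypotheses.

**Where does the work in that proof go?** For an $L$-smooth objective, the descent lemma reads

$$
f(w_{t+1})\le f(w_t)\ \underbrace{-\ \eta_t\langle\nabla f(w_t),g_t\rangle}_{\text{First Order}}\ +\ \underbrace{\tfrac L2\|w_{t+1}-w_t\|^2}_{\text{Second Order}} . \tag{1}
$$

Because $\eta_t$ depends on $g_t$, unbiasedness does not apply directly to the first-order term. Wang et al. substitute $\eta_{t-1}$ for $\eta_t$ and bound the resulting error through a chain of estimates based on the formula for $\eta_t$. They then control $\mathbb E\sqrt{\nu_T}$ by treating iterations with large and small gradients separately.

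**Contributions.** We replace each of these two arguments by one pathwise inequality. Both inequalities use the ratio $\rho_t$ of $\|g_t\|^2$ to the assumed bound on its conditional mean.

- The ratio completes the first-order term to a nonnegative quantity, so no error term has to be estimated. This works for every non-increasing adapted sequence of step sizes.
- The ratio splits $\nu_T$ exactly into a noise part and a gradient part, so all iterations are treated alike.

The telescoping of weighted gradient norms and the two-stage plan are due to Wang et al., and we keep both. We treat their main theorem, on AdaGrad-Norm, and not its extensions. The proof uses only (1) and the inequalities of Cauchy–Schwarz, Jensen and Markov.

**Organization of this paper.** Section 2 fixes the setting and Section 3 explains the idea. Section 4 contains the theorem and its complete proof. Section 5 discusses related works.

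## 2 Preliminary

**Notations.** Let $\mathcal F_t$ be the sigma field generated by $g_1,\dots,g_{t-1}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put $w_0=w_1$ and $\eta_0=\eta/\sqrt{\nu_0}$. For $t\ge0$, let

$$
G_t=\|\nabla f(w_t)\|,\qquad d_t=\|w_{t+1}-w_t\| .
$$

**Assumptions.** The objective satisfies $f^*=\inf f>-\infty$ and the following two conditions.

**Assumption 1 (Smoothness).** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Affine noise variance).** There are $D_0,D_1\ge0$ such that, for every $t\ge 1$,

$$
\mathbb E_t\,g_t=\nabla f(w_t),\qquad \mathbb E_t\|g_t\|^2\le\sigma_t^2:=D_0+D_1G_t^2 .
$$

Here $\sigma_t\ge0$. The convention $w_0=w_1$ gives $d_0=0$ and $\sigma_0=\sigma_1$.

Since $\eta_t\le\eta_0$ and $\nabla f$ grows at most linearly, induction shows that every $w_t$ and $g_t$ has a finite second moment. Hence the expectations below are finite.

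## 3 Motivation of the square

If a random variable $Y$ is nonnegative, its correlation with the step size is harmless:

$$
\mathbb E_t[\eta_tY]\le\eta_{t-1}\,\mathbb E_tY .
$$

The only obstacle to using this in (1) is that $-\langle\nabla f(w_t),g_t\rangle$ can have either sign. However, for $\sigma_t>0$,

$$
\sigma_t^2-2\langle\nabla f(w_t),g_t\rangle+\frac{G_t^2\|g_t\|^2}{\sigma_t^2}\ \ge\ \Big(\sigma_t-\frac{G_t\|g_t\|}{\sigma_t}\Big)^2\ \ge\ 0 .
$$

Both added terms are affordable. The third term has conditional mean at most $G_t^2$, so it consumes only half of the descent $-2G_t^2$. The first term enters with weight $\eta_t$ and leaves with weight $\eta_{t-1}$. It therefore telescopes, up to the change in $\sigma_t^2$ over one step, which smoothness controls.

## 4 A short convergence analysis of AdaGrad-Norm

**Theorem 1 (Wang et al., 2023, Section 4).** *Suppose Assumptions 1 and 2 hold, and run AdaGrad-Norm with any $\eta>0$. Define*

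$$
\begin{aligned}
C_1&=\frac{4(f(w_1)-f^*)}{\eta}+\frac{2D_0+2D_1G_1^2+8(L\eta D_1)^2+4D_1(L\eta)^2}{\sqrt{\nu_0}}-2L\eta\ln\nu_0,\\
C_2&=2L\eta,\qquad C_3=4D_1C_1+48C_2D_1\ln(4C_2D_1+e)+2\sqrt{\nu_0},
\end{aligned}
$$

*and $R_T=2\sqrt{2D_0T}+C_3$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\min_{1\le t\le T}\|\nabla f(w_t)\|^2\ \le\ \frac1T\sum_{t=1}^T\|\nabla f(w_t)\|^2\ \le\ \frac{R_T\,(C_1+2C_2\ln R_T)}{T\delta^2}.
$$

**Remark 2.** Expanding the first factor $R_T$ gives exactly the two terms of the original statement. When $D_0=0$, we have $R_T=C_3$ and the rate is $\mathcal O(1/T)$. The original $C_1$ refers to a point $w_0$ that the algorithm does not define, and we read it as $w_1$.

**Proof of Theorem 1.** Let $\rho_t=\|g_t\|^2/\sigma_t^2$. On the event $\sigma_t=0$, where $g_t=0$ almost surely, let $\rho_t=0$. Then

$$
\|g_t\|^2=\rho_t\sigma_t^2=D_0\rho_t+D_1\rho_tG_t^2,\qquad \mathbb E_t\rho_t\le1 . \tag{2}
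$$

We bound each of the following two numbers in terms of the other:

$$
A=\mathbb E\sum_{t=1}^T\frac{G_t^2}{\sqrt{\nu_{t-1}}},\qquad B=\mathbb E\sqrt{\nu_T}.
$$

**Stage I: Bounding $A$.** The main estimate does not use the formula for $\eta_t$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and $w_{t+1}=w_t-\eta_tg_t$. Let $\eta_0\ge\eta_1\ge\cdots>0$, where $\eta_0$ is constant and $\eta_t$ is $\mathcal F_{t+1}$-measurable. Then*

$$
\frac12\,\mathbb E\sum_{t=1}^T\eta_{t-1}G_t^2\ \le\ 2(f(w_1)-f^*)+\eta_0\sigma_1^2+\mathbb E\sum_{t=1}^T\big(L+2L^2D_1^2\eta_t\big)d_t^2 .
$$

*Proof.* By (2), we have $2\langle\nabla f(w_t),g_t\rangle\le2\sigma_t\sqrt{\rho_t}\,G_t\le\sigma_t^2+\rho_tG_t^2$. Thus

$$
Q_t:=\sigma_t^2-2\langle\nabla f(w_t),g_t\rangle+\rho_tG_t^2\ \ge\ 0,\qquad \mathbb E_tQ_t\le\sigma_t^2-G_t^2 . \tag{3}
$$

Put $\Phi_t=2f(w_{t+1})+\eta_t\sigma_t^2$. Using (1), and then $Q_t\ge0$,

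$$
\Phi_t\ \le\ 2f(w_t)+\eta_tQ_t+Ld_t^2\ \le\ 2f(w_t)+\eta_{t-1}Q_t+Ld_t^2 . \tag{4}
$$

Next, $x^2-y^2\le2x(x-y)$ and $G_t-G_{t-1}\le Ld_{t-1}$ give

$$
\sigma_t^2-\sigma_{t-1}^2\ \le\ 2D_1LG_td_{t-1}\ \le\ \tfrac12G_t^2+2L^2D_1^2d_{t-1}^2 . \tag{5}
$$

Take expectations in (4). Since $\eta_{t-1}$ is $\mathcal F_t$-measurable, (3) and (5) yield

$$
\mathbb E\Phi_t\le\mathbb E\Big[\Phi_{t-1}-\tfrac12\eta_{t-1}G_t^2+Ld_t^2+2L^2D_1^2\eta_{t-1}d_{t-1}^2\Big].
$$

Sum over $t=1,\dots,T$, using $\Phi_0=2f(w_1)+\eta_0\sigma_1^2$, $\Phi_T\ge2f^*$ and $d_0=0$. $\square$

For AdaGrad-Norm, $d_t^2=\eta^2(\nu_t-\nu_{t-1})/\nu_t$. Comparison with the integrals of $x^{-1}$ and $x^{-3/2}$ over $[\nu_0,\nu_T]$ gives

$$
\sum_{t=1}^Td_t^2\le\eta^2\ln\frac{\nu_T}{\nu_0},\qquad \sum_{t=1}^T\eta_td_t^2\le\frac{2\eta^3}{\sqrt{\nu_0}} .
$$

Insert these bounds into Lemma 3 and multiply by $2/\eta$. Since $\mathbb E\ln\nu_T\le2\ln B$ by Jensen's inequality,

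$$
A\le\frac{4(f(w_1)-f^*)}{\eta}+\frac{2\sigma_1^2+8(L\eta D_1)^2}{\sqrt{\nu_0}}+2L\eta\,\mathbb E\ln\frac{\nu_T}{\nu_0}\ \le\ C_1+2C_2\ln B . \tag{6}
$$

**Stage II: Bounding $B$.** Let $N=\nu_0+D_0\sum_{t=1}^T\rho_t$. By (2), $\nu_T=N+D_1\sum_{t=1}^T\rho_tG_t^2$. Divide by $\sqrt{\nu_T}$ and use $\nu_T\ge N$ and $\nu_T\ge\nu_{t-1}$:

$$
\sqrt{\nu_T}\ \le\ \sqrt N+D_1\sum_{t=1}^T\rho_t\frac{G_t^2}{\sqrt{\nu_{t-1}}} . \tag{7}
$$

The factor $G_t^2/\sqrt{\nu_{t-1}}$ is $\mathcal F_t$-measurable. Hence $\mathbb E_t\rho_t\le1$ and Jensen's inequality give

$$
B\le\sqrt{\nu_0+D_0T}+D_1A . \tag{8}
$$

To combine (6) and (8), put $\lambda=4C_2D_1+e$. Since $\ln(B/\lambda)\le B/(2\lambda)$, inequality (6) gives $2D_1A\le2D_1C_1+4C_2D_1\ln\lambda+B/2$. As $A\ge0$, this also bounds $D_1A$, so (8) implies

$$
B\le2\sqrt{\nu_0+D_0T}+4D_1C_1+8C_2D_1\ln\lambda\le R_T .
$$

Finally, $\sum_{t=1}^TG_t^2\le\sqrt{\nu_T}\,\sum_{t=1}^TG_t^2/\sqrt{\nu_{t-1}}$. The Cauchy–Schwarz inequality and (6) therefore give

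$$
\Bigg(\mathbb E\sqrt{\sum_{t=1}^TG_t^2}\Bigg)^2\le BA\le R_T\,(C_1+2C_2\ln R_T).
$$

Markov's inequality for $\big(\sum_{t=1}^TG_t^2\big)^{1/2}$ proves the theorem. $\blacksquare$

**Remark 4.** We compare the argument with that of Wang et al. (2023).

- *Removed from Stage I.* They split off an error term and expand $\nu_{t-1}^{-1/2}-\nu_t^{-1/2}$. They apply $\|g_t\|\le\sqrt{\nu_t}$, Young's inequality and a conditional Hölder inequality, and convert the result back into a difference of step sizes. The $D_0$ part needs a series estimate of its own. Lines (3) and (4) replace all of these steps.
- *Removed from Stage II.* They divide the iterations according to whether $G_t^2>D_0/D_1$, prove a different chain of inequalities for each class, and recombine the two. Line (7) replaces this argument.
- *Retained.* The potential $\Phi_t$ contains a multiple of their auxiliary function $\xi(t)=G_t^2/\sqrt{\nu_t}$, and (5) is a shortened form of their comparison of consecutive gradients. Bounding $A$ and $B$ by each other is also their idea. The integral comparisons are standard, and the closing use of Hölder and Markov inequalities goes back to Ward et al. (2019).

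## 5 Related works

**AdaGrad under affine noise variance.** Faw et al. (2022) control the bias of the update by distinguishing good and bad iterations. Wang et al. (2023) avoid that distinction through their auxiliary function. Jin et al. (2024) go further and bound the expected average squared gradient norm, which improves the dependence on $\delta$. Their longer analysis starts from a Lyapunov function similar to $\Phi_t$, and their Lemma 3.1 derives its decrease by the error decomposition described in Remark 4.

**Other assumptions.** The simple proof of Défossez et al. (2022) requires bounded stochastic gradients. Attia and Koren (2023) and Hong and Lin (2024) obtain polylogarithmic dependence on $1/\delta$ under almost sure or light-tailed bounds on the noise. Liu (2026) treats noise with a uniformly bounded $p$-th moment, and gives a short argument when $f$ is also bounded above. Jiang (2027) treats i.i.d. additive heavy-tailed noise. None of these settings contains that of Theorem 1.

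**Monotone step sizes.** With bounded gradients, telescoping the differences $\eta_{t-1}-\eta_t$ is a familiar device (Chen et al., 2019). Wang et al. suggested that their approach should extend to other methods with non-increasing step sizes. Lemma 3 makes this precise for scalar step sizes without momentum.

## 6 Conclusion

We have reproved the convergence theorem of Wang et al. for AdaGrad-Norm, including its constants. Writing $\|g_t\|^2=\rho_t\sigma_t^2$ reduces the two longest parts of their proof to the pathwise inequalities (4) and (7). The proof also shows that the correlation between the step size and the gradient can be handled without using any property of the step size other than monotonicity.
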